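# Tight Variance Estimation for Binary Treatment Effects under Fixed Alternatives and General Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variance estimation for the difference in means in balanced experiments with fixed covariates and random binary potential outcomes. Azriel, Krieger and Kapelner (2026) showed that the Cochran–Mantel–Haenszel (CMH) variance estimator is conservative, and that it is tight and consistent if the treatment effects vanish asymptotically and the assignment covariance matrix has bounded absolute row sums. We remove both restrictions. We construct a nonnegative ridge version of the CMH estimator that is conservative in finite samples for every balanced design and all success probabilities. It is tight and consistent under fixed heterogeneous effects with Hölder smoothness $s$ in $p$ covariates, provided that the largest eigenvalue of the assignment covariance matrix is $o(n^\beta)$, where $\beta=\min\{1/2,\,2s/(2s+p)\}$. No conservative estimator can improve on this threshold, and for designs that are symmetric in the arms a calibrated version attains the minimax order of bias. When $p=2s$, these statements hold up to logarithmic factors. For the CMH estimator itself, we characterize the designs under which it is tight at local alternatives and show that the row-sum condition is unnecessary.

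## 1 Introduction

An even number $n$ of subjects, with known covariates $x_1,\dots,x_n\in\mathbb R^p$, is to be divided between treatment and control. The *design* is a random vector $W\in\{-1,+1\}^n$, with $+1$ indicating treatment. It is *balanced* if $\sum_iW_i=0$ and $\mathbb E[W]=0$. Subject $i$ has a binary response $Y_i$ whose success probability is $p_{T,i}$ under treatment and $p_{C,i}$ under control. The average treatment effect and its estimator are

$$\tau:=\frac1n\sum_{i=1}^n(p_{T,i}-p_{C,i}),\qquad \hat\tau:=\frac2nW^\top Y .$$

A variance estimator $V$ is *conservative* if $\mathbb E[V]\ge\operatorname{Var}[\hat\tau]$ for all success probabilities. It is *tight* if $n(\mathbb E[V]-\operatorname{Var}[\hat\tau])\to0$.

Write $\Sigma:=\mathbb E[WW^\top]$, $\lambda:=\lambda_{\max}(\Sigma)\in[1,n]$ and $\eta:=(p_T-p_C)/2$. The eigenvalue $\lambda$ is a standard measure of how restrictive a design is (Kapelner et al., 2021; Harshaw et al., 2024). Azriel, Krieger and Kapelner (2026), henceforth AKK, study $V_{CMH}:=4n^{-2}Y^\top\Sigma Y$ and prove that

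$$\mathbb E[V_{CMH}]-\operatorname{Var}[\hat\tau]=\frac4{n^2}\eta^\top(\Sigma\odot\Sigma)\eta\ge0,\tag{1}$$

where $\odot$ is the entrywise product. Their Theorem 3 assumes a local alternative, $\|\eta\|^2/n\to0$. It states that $V_{CMH}$ is tight if $\lambda$ is bounded, and that $\operatorname{Var}[nV_{CMH}]\to0$ if $\max_i\sum_j|\Sigma_{ij}|$ is also bounded. AKK verify these conditions for blocking and leave other designs open.

For $V_{CMH}$, the restriction to small effects is unavoidable. If the $\eta_i$ share a sign, Equation 1 gives $n(\mathbb E[V_{CMH}]-\operatorname{Var}[\hat\tau])\ge4\|\eta\|^2/n\ge\tau^2$ under every design.

Remedies are known for matched pairs and fine strata. One can compare neighboring strata (Abadie and Imbens, 2008; Bai et al., 2026) or regress on stratum covariates (Fogarty, 2018). These methods are conservative and exploit smooth effect heterogeneity, but they rely on independence across strata.

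For general designs, Aronow and Samii (2017), Harshaw et al. (2021) and Klosin and Roth (2026) estimate a quadratic upper bound on the variance by inverse probability weighting. Such estimates can be negative, and their consistency theory restricts fourth-order dependence among the assignments. Closest to our construction is the imputation approach of Chattopadhyay and Imbens (2024), which evaluates the variance formula after imputing the treatment effects. They obtain nonnegative conservative estimators that are exactly or asymptotically unbiased under homogeneous effects. We use the same idea with a different imputation.

We have two aims: to estimate the variance conservatively and tightly under general designs and fixed heterogeneous effects, and to determine how large $\lambda$ may be for this to remain possible. Theorem 1 gives a conservative estimator. Theorem 2, the main result, shows that it is tight and consistent even when $\lambda$ grows polynomially. Theorem 3 is a matching lower bound over all conservative estimators. Theorem 4 gives the exact design condition for $V_{CMH}$ under local alternatives.

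## 2 Theoretical Results

### 2.1 Setup

We work in the model of AKK, which they call Neyman's nonparametric model. The potential outcomes are independent Bernoulli variables, independent of $W$. All designs are balanced. The design, covariates and probabilities may change with $n$, while $p$ is fixed. Put

$$v:=\frac{p_T+p_C}2,\qquad \bar q:=\frac12\sum_{i=1}^n\big[p_{T,i}(1-p_{T,i})+p_{C,i}(1-p_{C,i})\big].$$

Then $\hat\tau$ is unbiased and (Kapelner et al., 2023)

$$\operatorname{Var}[\hat\tau]=\frac{4\sigma^2}{n^2},\qquad\sigma^2:=v^\top\Sigma v+\bar q.\tag{2}$$

No design has variance below $4\bar q/n^2$. This value is attained up to $o(1/n)$ under the balance condition

$$v^\top\Sigma v=o(n).\tag{3}$$

A design is *symmetric* if $W$ and $-W$ have the same law. Blocking and Mahalanobis rerandomization are symmetric. Any design becomes symmetric if the arm labels are exchanged with probability $1/2$, and this changes neither $\Sigma$ nor $\operatorname{Var}[\hat\tau]$.

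### 2.2 The Ridge CMH Estimator

Let $\Phi$ be a fixed feature matrix with $n$ rows, each of Euclidean norm at most one, and let $\delta\in(0,1/2]$. Set

$$R:=\Sigma^{1/2},\qquad D:=\operatorname{diag}(W),\qquad G:=\frac{\delta}{2\lambda^2}RD\Phi\Phi^\top DR .$$

For a nonrandom positive definite matrix $A$, define

$$V_R:=\frac4{n^2}\,Y^\top R(A+G)^{-1}RY.\tag{4}$$

By the Woodbury identity, this is the minimum of a ridge criterion:

$$V_R=\frac4{n^2}\min_c\Big\{(Y-D\Phi c)^\top RA^{-1}R\,(Y-D\Phi c)+\frac{2\lambda^2}{\delta}\|c\|^2\Big\}.\tag{5}$$

Thus a fitted effect $\Phi c$ is removed from the responses before the CMH form is evaluated. The choice $\Phi=0$, $A=I$ returns $V_{CMH}$.

The matrix $A$ compensates for overfitting, and we consider two choices. The *plain* version takes $A=(1-\delta)I$ and applies to every balanced design. The *calibrated* version is used only for symmetric designs. It takes $A$ to be the solution of

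$$\mathbb E\big[(A+G)^{-1}\big]=I.\tag{6}$$

Like $\Sigma$, this solution is determined before any response is seen. It maximizes a strictly concave log-determinant criterion, a device familiar from covariance selection (Dempster, 1972).

How well the features approximate the effect is measured by

$$\rho:=\frac1n\min_c\Big\{\lambda\|\eta-\Phi c\|^2+\frac{\lambda^2}{\delta}\|c\|^2\Big\}\le\frac{\lambda\|\eta\|^2}{n}.\tag{7}$$

Our first result requires no relation between the features and the probabilities. It is proved in Section A.1.

**Theorem 1.** *The following hold for every even $n$ and all $p_T,p_C\in[0,1]^n$.*

*(i) The plain version of $V_R$ is conservative.*

*(ii) Equation 6 has a unique symmetric solution $A$ such that $A+G$ is almost surely positive definite, and this solution satisfies $A\succeq(1-\delta)I$. If the design is symmetric, the calibrated version satisfies*

$$0\le n\big(\mathbb E[V_R]-\operatorname{Var}[\hat\tau]\big)=\frac4n\,\eta^\top\mathbb E\big[DR(A+G)^{-1}RD\big]\eta\le8\rho .$$

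The calibrated version therefore keeps two properties of $V_{CMH}$: its bias does not depend on $v$, and it is unbiased when $p_T=p_C$. Both versions satisfy $0\le V_R\le V_{CMH}/(1-\delta)$ in every sample, so uninformative features cost little.

The simplest case can be computed explicitly, as we do in Section A.2.

**Proposition 1.** *Consider pairwise matching with $B=n/2\ge2$ pairs, and let $\Phi$ be a column of ones. Let $d_b$ be the treated-minus-control difference in pair $b$. The calibrated estimator is*

$$V_R=(1-\omega)\frac{\sum_b(d_b-\hat\tau)^2}{B(B-1)}+\omega\hat\tau^2$$

*for a constant $0<\omega\le2/(\delta B^2)$.*

The same expression with $\omega=1/B$ is $V_{CMH}$, and with $\omega=0$ it is the classical paired estimator (Imai, 2008).

### 2.3 Asymptotic Analysis under Fixed Alternatives

Suppose that the covariates are bounded and rescaled to lie in $[0,1]^p$. Their arrangement is otherwise arbitrary. For $s>0$ let $\ell:=\lceil s\rceil-1$. The Hölder class $\mathcal H(s,L)$ consists of the functions on $[0,1]^p$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$. The case $s=1$ is the Lipschitz class used by AKK to prove the optimality of blocking.

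We use the following *dyadic features*. Fix an integer $\ell_0\ge\ell$, and let $d$ be the number of multi-indices $\alpha$ with $|\alpha|\le\ell_0$. Put $J:=\lfloor p^{-1}\log_2(n/\lambda)\rfloor$ and

$$a_j:=\frac1{4(1+\min\{j,J-j\})^2}+\frac1{6(J+1)},\qquad j=0,\dots,J.$$

Consider the nested partitions of $[0,1]^p$ into dyadic cubes of side $2^{-j}$. For every $j\le J$, every cube $E$ at level $j$ with center $z_E$, and every $|\alpha|\le\ell_0$, the matrix $\Phi$ has a column with entries

$$\sqrt{a_j/d}\;\,\mathbf 1\{x_i\in E\}\,\big(2^j(x_i-z_E)\big)^\alpha .$$

The squared row norms are at most $\sum_ja_j\le\pi^2/12+1/6<1$. Finally, define

$$r_n:=\lambda\Big(\frac\lambda n\Big)^{\min\{1,\,2s/p\}},\qquad \bar r_n:=\begin{cases}r_n,&p\ne2s,\\ r_n\log^2(2n/\lambda),&p=2s.\end{cases}$$

The proof of the main theorem is given in Section A.3.

**Theorem 2.** *Let $V_R$ be either version of the estimator.*

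*(i) For any features and any probabilities, put $\Delta:=2(\sqrt{\lambda/n}+\delta+\sqrt\rho+\rho)$. Then*

$$0\le\mathbb E[V_R]-\operatorname{Var}[\hat\tau]\le\Delta\Big(\operatorname{Var}[\hat\tau]+\frac4n\Big),$$

$$\mathbb E\big[(V_R-\operatorname{Var}[\hat\tau])^2\big]\le(\Delta+\Delta^2)\Big(\operatorname{Var}[\hat\tau]+\frac4n\Big)^2 .$$

*(ii) Suppose that $\eta_i=h(x_i)+u_i$ with $h\in\mathcal H(s,L)$. For the dyadic features, there is a constant $C=C(p,s,\ell_0)$ such that*

$$\rho\le\frac{CL^2\bar r_n}{\delta}+\frac{2\lambda\|u\|^2}{n}.$$

*(iii) In the setting of (ii), fix $s$, $L$ and $\ell_0$, and suppose that $\bar r_n\to0$ and $\lambda\|u\|^2/n\to0$. Choose $\delta\to0$ with $\bar r_n/\delta\to0$. Then $\Delta\to0$, uniformly over $h$, $v$ and the covariates. In particular, if $n\operatorname{Var}[\hat\tau]$ is bounded, then*

$$n\big(\mathbb E[V_R]-\operatorname{Var}[\hat\tau]\big)\longrightarrow0\qquad\text{and}\qquad\operatorname{Var}[nV_R]\longrightarrow0 .$$

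The quantity $n\operatorname{Var}[\hat\tau]$ is bounded whenever $\lambda$ is bounded or Condition 3 holds. If it diverges, the theorem still gives $V_R/\operatorname{Var}[\hat\tau]\to1$ in mean square.

The setting of AKK's Theorem 3 is contained in the case $h=0$ with bounded $\lambda$. Theorem 2 reaches the same two limits with a fixed effect $h$, with no row-sum condition, and with diverging $\lambda$. The baseline $v$ need not be smooth.

For $p\ne2s$, the requirement $\bar r_n\to0$ is equivalent to

$$\lambda=o(n^\beta),\qquad\beta:=\min\Big\{\frac12,\frac{2s}{2s+p}\Big\}.\tag{8}$$

For $p=2s$, it suffices that $\lambda=o(\sqrt n/\log n)$. With Lipschitz effects, Condition 8 reads $\lambda=o(\sqrt n)$ for $p=1$ and $\lambda=o(n^{2/(p+2)})$ for $p\ge3$. One may always take $\delta=\min\{1/2,\sqrt{\bar r_n}\}$, which does not require knowledge of $L$.

### 2.4 A Lower Bound for All Conservative Estimators

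We next show that Condition 8 cannot be weakened, even among designs that balance the covariates almost perfectly. The estimator below may be any function of the data, and it may depend on the design, the covariates, $s$ and $L$. The proof is in Section A.4.

**Theorem 3.** *There is a constant $c_1=c_1(p,s,L)>0$ with the following property. For all even $m$ and $n$ with $2\le m\le n$, there are distinct covariates in $[0,1]^p$ and a symmetric balanced design with $\lambda=m$ such that:*

*(i) $v^\top\Sigma v\le L_f^2$ whenever $v_i=f(x_i)$ for a function $f$ with Lipschitz constant $L_f$.*

*(ii) Every estimator $V$ that satisfies $\mathbb E[V]\ge\operatorname{Var}[\hat\tau]$ whenever $p_T=p_C$ has*

$$n\big(\mathbb E[V]-\operatorname{Var}[\hat\tau]\big)\ge c_1r_n$$

*at $p_{T,i}=\frac12+h(x_i)$, $p_{C,i}=\frac12-h(x_i)$, for some $h\in\mathcal H(s,L)$ with $|h|\le1/4$.*

At these probabilities $n\operatorname{Var}[\hat\tau]\in[3/4,1]$, so the bound also applies to the relative bias. If Condition 8 fails for these designs, no conservative estimator is uniformly tight over $\mathcal H(s,L)$.

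Conversely, by Theorems 1(ii) and 2(ii), the calibrated estimator with $\delta=1/2$ has normalized bias $O(\bar r_n)$ over $\mathcal H(s,L)$, under every symmetric design. Hence, for $p\ne2s$, the minimax normalized bias, in the worst case over covariates and symmetric designs with $\lambda\le m$, has exact order

$$m\,(m/n)^{\min\{1,\,2s/p\}} .$$

A single estimator attains this order for every $L$ and every $s\le\ell_0+1$ with $s\neq p/2$.

### 2.5 Local Alternatives and the Original CMH Estimator

For $V_{CMH}$, the exact design condition is that no small set of subjects carries much correlation. Let

$$\kappa_n(m):=\frac1n\max_{|I|\le m}\sum_{i,j\in I}\Sigma_{ij}^2 ,$$

where $I$ ranges over subsets of $\{1,\dots,n\}$. Section A.5 contains the proof of the following result.

**Theorem 4.** *Fix a sequence of balanced designs. The estimator $V_{CMH}$ is tight along every sequence of probabilities with $\|\eta\|^2/n\to0$ if and only if*

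$$\kappa_n(m_n)\to0\quad\text{for every sequence }m_n=o(n).\tag{9}$$

*In that case $\mathbb E|V_{CMH}-\operatorname{Var}[\hat\tau]|=o(\operatorname{Var}[\hat\tau]+1/n)$ along these sequences. If $\lambda$ is bounded, then Condition 9 holds and $\operatorname{Var}[nV_{CMH}]\to0$ along these sequences.*

The row-sum assumption can therefore be deleted from AKK's Theorem 3 without changing their estimator.

### 2.6 Confidence Intervals and Particular Designs

Under Condition 3, asymptotic normality need not be assumed, and smoothness is not needed for coverage. The two results of this section are proved in Sections A.6 and A.7.

**Corollary 1.** *Suppose that Condition 3 holds, $\liminf n\operatorname{Var}[\hat\tau]>0$, $\lambda=o(n)$ and $\delta\to0$. For any features and any $\eta$, the interval $\hat\tau\pm z_{1-\alpha/2}\sqrt{V_R}$ has asymptotic coverage at least $1-\alpha$. If also $\rho\to0$, as in Theorem 2(iii), then the coverage tends to $1-\alpha$ and $V_R/(4\bar q/n^2)\to1$ in probability.*

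Blocking designs have $\lambda\le2$. AKK's Theorem 1 shows that optimal blocking with a diverging number of blocks satisfies Condition 3 when the covariates are bounded and both response functions are Lipschitz. Under those assumptions and a nondegenerate variance, Corollary 1 gives asymptotically exact intervals at fixed alternatives.

For other designs, $\lambda$ can be controlled by a standard change-of-measure argument (see, e.g., Russo and Zou, 2016).

**Proposition 2.** *Suppose that a balanced design has Kullback–Leibler divergence $\mathcal K$ from a blocking design with even block sizes, possibly with a single block. Then $\lambda\le3+8\mathcal K$.*

Rerandomization (Morgan and Rubin, 2012) with a symmetric acceptance rule and acceptance probability $p_a$ has $\mathcal K=\log(1/p_a)$. For $p\ne2s$, Theorem 2 therefore covers every such rule with $\log(1/p_a)=o(n^\beta)$.

## 3 Discussion

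Finite-sample conservativeness and asymptotic tightness are compatible under fixed alternatives for a wide range of designs. A bound on one eigenvalue is enough, and Theorems 2 and 3 identify how fast that bound may grow. The proofs of the upper bounds use only that the responses lie in $[0,1]$ and are independent across subjects given the assignment. They therefore apply to bounded non-binary responses, with $p_T,p_C$ read as means and the Bernoulli variances in $\bar q$ replaced by the actual variances.

Several questions remain. When $p=2s$, which includes Lipschitz effects of two covariates, the upper and lower thresholds for $\lambda$ differ by a factor $\log n$. The minimax bias is attained with fixed $\delta$, whereas our consistency result needs $\delta\to0$, however slowly. Theorem 3 is a worst-case statement, so particular designs or evenly spread covariates may tolerate larger $\lambda$. Finally, we have not studied the choice of $\delta$ and $\Phi$ in small samples, nor the Monte Carlo error in computing $\Sigma$ and solving Equation 6.

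---

# Supporting Information

## A Proofs

**Notation.** Write $Y=\mu+\varepsilon$ with $\mu:=\mathbb E[Y\mid W]=v+D\eta$. Given $W$, the $\varepsilon_i$ are independent, have mean zero and satisfy $|\varepsilon_i|\le1$. Their conditional variances are $q_i(W_i)\le1/4$. Put $q_W:=\sum_iq_i(W_i)$, so that $\mathbb E[q_W]=\bar q$. We have

$$\tfrac n2(\hat\tau-\tau)=W^\top v+W^\top\varepsilon,\tag{10}$$

which gives Equation 2. Let $M:=R(A+G)^{-1}R$ and $Q:=Y^\top MY$, so that $V_R=4Q/n^2$. Conditioning on $W$,

$$\mathbb E[Q]=\mathbb E[\mu^\top M\mu]+\mathbb E[\varepsilon^\top M\varepsilon],\qquad\mathbb E[\varepsilon^\top M\varepsilon]=\sum_i\mathbb E[M_{ii}\,q_i(W_i)].\tag{11}$$

For a random variable $X$, we write $\|X\|_{L^2}:=(\mathbb E[X^2])^{1/2}$.

### A.1 Proof of Theorem 1

Let $K:=\Phi\Phi^\top$. The Schur product theorem gives $(\lambda I-\Sigma)\odot K\succeq0$. Since $K_{ii}\le1$, it follows that $\mathbb E[DKD]=\Sigma\odot K\preceq\lambda I$. Hence

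$$\mathbb E[G]\preceq\frac{\delta}{2\lambda}\Sigma\preceq\frac\delta2I,\qquad\mathbb E[G\mid W_i]\preceq2\,\mathbb E[G]\preceq\delta I.\tag{12}$$

The second bound holds because $G\succeq0$ and each value of $W_i$ has probability $1/2$. We also use the fact that, for positive definite $H$ and all vectors $y,z$,

$$y^\top H^{-1}y\ge2z^\top y-z^\top Hz,\tag{13}$$

which follows by expanding $\|H^{-1/2}y-H^{1/2}z\|^2\ge0$.

*Part (i).* Take $H=(1-\delta)I+G$. By Equation 12, $\mathbb E[H]\preceq I$ and $\mathbb E[H\mid W_i]\preceq I$. Apply Equation 13 with $y=R\mu$ and $z=Rv=\mathbb E[y]$. Taking expectations gives $\mathbb E[\mu^\top M\mu]\ge v^\top\Sigma v$.

Next, let $y=z$ be the $i$th column of $R$, whose squared norm is $\Sigma_{ii}=1$. Taking expectations given $W_i$ yields $\mathbb E[M_{ii}\mid W_i]\ge1$. Thus $\mathbb E[\varepsilon^\top M\varepsilon]\ge\bar q$, and Equation 11 gives $\mathbb E[Q]\ge\sigma^2$.

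*Part (ii).* Let $\mathcal A$ be the set of symmetric matrices $A$ such that $A+G$ is positive definite at every assignment in the finite support of $W$. This set is open and convex, and it contains $I$. On $\mathcal A$, the function

$$F(A):=\mathbb E\big[\log\det(A+G)-\operatorname{tr}(A+G)\big]$$

is strictly concave, with gradient $\mathbb E[(A+G)^{-1}]-I$.

The expression in brackets is the sum of $\log t-t$ over the eigenvalues $t$ of $A+G$. The function $\log t-t$ is negative and tends to $-\infty$ at $0$ and at $\infty$. So on $\{F\ge F(I)\}$ all these eigenvalues lie in a compact subinterval of $(0,\infty)$, and this set is compact. Therefore $F$ attains its maximum in $\mathcal A$. By strict concavity the maximizer is the only stationary point, that is, the only solution of Equation 6.

For this $A$ and any fixed $y$, apply Equation 13 with $H=A+G$ and $z=(A+\mathbb E[G])^{-1}y$. Taking expectations,

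$$\|y\|^2=\mathbb E\big[y^\top(A+G)^{-1}y\big]\ge y^\top(A+\mathbb E[G])^{-1}y .$$

Thus $A+\mathbb E[G]\succeq I$, and Equation 12 gives $A\succeq(1-\delta)I$. By Equation 5, both versions of the estimator now satisfy

$$y^\top My\le\frac1{1-\delta}\|R(y-D\Phi c)\|^2+\frac{2\lambda^2}\delta\|c\|^2\qquad\text{for all }y,c.\tag{14}$$

Suppose that the design is symmetric. Equation 6 gives $\mathbb E[M]=\Sigma$. Since $M$ is an even function of $W$, we also have $\mathbb E[W_iM]=0$ for every $i$. Hence $\mathbb E[MD]=0$. Because $q_i(W_i)$ is affine in $W_i$, we also get $\mathbb E[\varepsilon^\top M\varepsilon]=\bar q$. Equation 11 becomes

$$\mathbb E[Q]=\sigma^2+\eta^\top\mathbb E[DMD]\,\eta .$$

Finally, take $y=D\eta$ in Equation 14, with $c$ the minimizer in Equation 7. This gives $0\le\eta^\top DMD\eta\le2n\rho$. Multiplying by $4/n$ completes the proof. ∎

### A.2 Proof of Proposition 1

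Here $\lambda=2$, the matrix $\Pi:=\Sigma/2$ is an orthogonal projection, $R=\sqrt2\,\Pi$ and $\Pi W=W$. With $P:=WW^\top/n$ and $g:=\delta B/2$, we have $G=gP$ and $\mathbb E[P]=\Pi/B$. For $A=a\Pi+(I-\Pi)$ with $a>0$,

$$(A+G)^{-1}=\frac{\Pi-P}a+\frac P{a+g}+I-\Pi .$$

Equation 6 reduces to $\frac{B-1}{Ba}+\frac1{B(a+g)}=1$, which has a positive root. Put $\omega:=1/(B(a+g))\le2/(\delta B^2)$, so that $1/a=(1-\omega)B/(B-1)$. The formula follows from $Y^\top R\Pi RY=\sum_bd_b^2$ and $Y^\top RPRY=B\hat\tau^2$. ∎

### A.3 Proof of Theorem 2

*Part (i).* We bound $Q$ from above by a statistic that concentrates around $\sigma^2$. Conservativeness then controls the deviations of $Q$ from below.

Let $Q_0:=(v+\varepsilon)^\top\Sigma(v+\varepsilon)$. Then $\mathbb E[Q_0]=\sigma^2$ and

$$Q_0-\sigma^2=2v^\top\Sigma\varepsilon+(\varepsilon^\top\Sigma\varepsilon-q_W)+(q_W-\bar q).$$

The first term has second moment at most $\|\Sigma v\|^2\le\lambda\sigma^2$. Given $W$, the second term has mean zero and variance

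$$\sum_i\operatorname{Var}[\varepsilon_i^2\mid W]+2\sum_{i\ne j}\Sigma_{ij}^2\,q_i(W_i)q_j(W_j)\le\frac{\operatorname{tr}(\Sigma^2)}4\le\frac{\lambda n}4 .$$

The third term equals $W^\top b$ with $b_i=(q_i(1)-q_i(-1))/2$. Since $|b_i|\le1/8$, its second moment is at most $\lambda n/64$. Using $\sigma\sqrt n\le\sigma^2+n/4$, we obtain

$$\|q_W-\bar q\|_{L^2}\le\tfrac18\sqrt{\lambda n},\quad\ \|\varepsilon^\top\Sigma\varepsilon-\bar q\|_{L^2}\le\tfrac58\sqrt{\lambda n},\quad\ \|Q_0-\sigma^2\|_{L^2}\le\sqrt{\lambda/n}\,(\sigma^2+n).\tag{15}$$

Let $c$ be the minimizer in Equation 7. Since $Y-D\Phi c=v+\varepsilon+D(\eta-\Phi c)$,

$$\|R(Y-D\Phi c)\|\le\sqrt{Q_0}+\sqrt\lambda\,\|\eta-\Phi c\| .$$

Insert this in Equation 14, and use $1/(1-\delta)\le1+2\delta\le2$, to get

$$Q\le(1+2\delta)Q_0+4\sqrt{Q_0\,n\rho}+2n\rho .$$

By Equation 15 and $2\sigma\sqrt n\le\sigma^2+n$,

$$\|(Q-\sigma^2)_+\|_{L^2}\le2\|Q_0-\sigma^2\|_{L^2}+2\delta\sigma^2+4\sigma\sqrt{n\rho}+2n\rho\le\Delta(\sigma^2+n).$$

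Together with Theorem 1, this gives $0\le\mathbb E[Q]-\sigma^2\le\Delta(\sigma^2+n)$.

Since $\mathbb E[Q]\ge\sigma^2$, we have $\mathbb E[(\sigma^2-Q)_+]\le\mathbb E[(Q-\sigma^2)_+]$. Since $Q\ge0$, we have $(\sigma^2-Q)_+\le\sigma^2$. Therefore

$$\mathbb E[(Q-\sigma^2)^2]\le\mathbb E[(Q-\sigma^2)_+^2]+\sigma^2\,\mathbb E[(Q-\sigma^2)_+]\le(\Delta^2+\Delta)(\sigma^2+n)^2 .$$

Substituting $V_R=4Q/n^2$ proves (i).

*Part (ii).* Constants $C$ depend only on $p,s,\ell_0$. Let $h_j$ be the function that equals, on each cube $E$ at level $j$, the Taylor polynomial of $h$ of degree $\ell$ at $z_E$. Put $h_{-1}:=0$. Taylor's theorem and the bound $|h|\le L$ give $\|h-h_j\|_\infty\le CL2^{-js}$ for $j\ge-1$.

On a cube $E$ at level $j$, the difference $h_j-h_{j-1}$ is a polynomial of degree at most $\ell$ in the variable $2^j(x-z_E)\in[-\frac12,\frac12]^p$. It is bounded there by $CL2^{-js}$. All norms on this finite-dimensional space of polynomials are equivalent, so its coefficients are also bounded by $CL2^{-js}$.

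There are $2^{jp}$ cubes at level $j$. The telescoping sum $h_J=\sum_{j=0}^J(h_j-h_{j-1})$ thus yields a vector $c$ with $(\Phi c)_i=h_J(x_i)$ and

$$\|c\|^2\le CL^2\sum_{j=0}^J\frac{2^{j(p-2s)}}{a_j}.$$

We bound the sum in three cases.

- If $p<2s$, use $1/a_j\le4(1+j)^2$. The sum is at most $C$.
- If $p>2s$, use $1/a_j\le4(1+J-j)^2$. The sum is at most $C2^{J(p-2s)}\le C(n/\lambda)^{1-2s/p}$.
- If $p=2s$, use $1/a_j\le6(J+1)$. The sum is at most $6(J+1)^2\le C\log^2(2n/\lambda)$.

In each case $\lambda^2\|c\|^2/n\le CL^2\bar r_n$. Moreover, $2^{-J}\le2(\lambda/n)^{1/p}$, so

$$\frac\lambda n\|\eta-\Phi c\|^2\le CL^2\lambda\Big(\frac\lambda n\Big)^{2s/p}+\frac{2\lambda\|u\|^2}n\le CL^2r_n+\frac{2\lambda\|u\|^2}n .$$

Using this $c$ in Equation 7 proves (ii).

*Part (iii).* By (ii), $\rho\to0$ uniformly. Since $\lambda\ge1$, the condition $r_n\to0$ implies $\lambda/n\to0$. Hence $\Delta\to0$, and the two limits follow from (i). ∎

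### A.4 Proof of Theorem 3

*The design.* Divide the subjects into $N:=\lfloor n/m\rfloor$ groups of size $m$ and, if needed, one smaller group of even size. Fix $w^0\in\{-1,+1\}^n$ with zero sum in every group. For $i$ in group $b$, set $W_i:=\zeta_bw^0_i$, where the $\zeta_b$ are independent fair signs. This design is balanced and symmetric. Its covariance matrix is block diagonal with blocks of rank one, and $\lambda=m$.

*The covariates.* Let $k:=1$ if $p\le2s$, and $k:=\lfloor N^{1/p}\rfloor$ otherwise. Divide $[0,1]^p$ into $k^p$ cubes of side $1/k$, with centers $z_1,\dots,z_{k^p}$. Call the first $k^p$ groups of size $m$ *active*. Place the subjects of active group $b$ in $z_b+[-\frac1{8k},\frac1{8k}]^p$, and all other subjects in $[0,\frac1{8k}]^p$. Choose the points to be distinct, with every group of diameter at most $1/n$.

If $v_i=f(x_i)$, then $v$ varies by at most $L_f/n$ within a group. Since $W$ has zero sum in each group, $|W^\top v|\le L_f$. This proves (i).

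*Two families of probabilities.* Let $\psi:\mathbb R^p\to[0,1]$ be infinitely differentiable, equal to one on $[-\frac18,\frac18]^p$, and zero outside $[-\frac14,\frac14]^p$. For $\xi\in\{-1,+1\}^{k^p}$ define

$$h_\xi(x):=a\sum_b\xi_b\,\psi\big(k(x-z_b)\big),\qquad a:=c_0k^{-s}.$$

The summands have disjoint supports, so derivatives of order $j\le\ell+1$ are bounded by $Cc_0k^{j-s}$. The increments of the derivatives of order $\ell$ are then at most

$$Cc_0k^{\ell-s}\min\{1,k\|x-x'\|\}\le Cc_0\|x-x'\|^{s-\ell}.$$

Thus $h_\xi\in\mathcal H(s,L)$ for a sufficiently small $c_0=c_0(p,s,L)\in(0,1/4]$. Moreover, $h_\xi(x_i)$ equals $a\xi_b$ in active group $b$ and zero for inactive subjects.

For $i$ in active group $b$, define two models by

$$\mathcal P_\xi:\ v_i=\tfrac12,\ \ \eta_i=a\xi_b;\qquad\qquad\mathcal P'_\xi:\ v_i=\tfrac12+a\xi_bw_i^0,\ \ \eta_i=0 .$$

In both, inactive subjects have $v_i=1/2$ and $\eta_i=0$. Model $\mathcal P_\xi$ is the alternative in the theorem with $h=h_\xi$, while $p_T=p_C$ under $\mathcal P'_\xi$.

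All these models have the same $\bar q$. By Equation 2, $\sigma^2=\bar q$ under $\mathcal P_\xi$, and $\sigma^2=\bar q+k^pa^2m^2$ under $\mathcal P'_\xi$.

*The two mixtures coincide.* Let $\xi$ be uniform and independent of $\zeta$. Given $(\zeta,\xi)$, the responses are independent. An active subject has success probability $\frac12+a\xi_b\zeta_bw^0_i$ under $\mathcal P_\xi$ and $\frac12+a\xi_bw_i^0$ under $\mathcal P'_\xi$. Given $\zeta$, the vectors $(\xi_b\zeta_b)_b$ and $(\xi_b)_b$ have the same law. Hence $(W,Y)$ has the same law under the two mixtures. Writing $\operatorname{avg}$ for the average over $\xi$,

$$\operatorname{avg}\,\mathbb E_{\mathcal P_\xi}[V]=\operatorname{avg}\,\mathbb E_{\mathcal P'_\xi}[V]\ge\frac4{n^2}\big(\bar q+k^pa^2m^2\big).$$

So for some $\xi$, the normalized bias under $\mathcal P_\xi$ is at least $4c_0^2k^{p-2s}m^2/n$. If $p\le2s$, this equals $4c_0^2r_n$. If $p>2s$, then $k\ge\frac12(n/(2m))^{1/p}$, and the bound is at least a positive constant times $m(m/n)^{2s/p}=r_n$. ∎

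### A.5 Proof of Theorem 4

Let $S:=\Sigma\odot\Sigma\succeq0$ and $\|y\|_S:=(y^\top Sy)^{1/2}$, which is a seminorm. By Equation 1, tightness means $\|\eta\|_S^2=o(n)$.

For necessity, let $m_n=o(n)$ and let $I$ attain the maximum in $\kappa_n(m_n)$. Take $v_i=1/2$ and $\eta_i=\frac14\mathbf 1\{i\in I\}$. Then $\|\eta\|^2=o(n)$ and $\|\eta\|_S^2=n\kappa_n(m_n)/16$, so tightness forces $\kappa_n(m_n)\to0$.

For sufficiency, note that a vector $y$ with at most $m$ nonzero entries satisfies

$$\|y\|_S\le\|y\|_\infty\sqrt{n\kappa_n(m)}.\tag{16}$$

Let $m:=\max\{1,\lceil\sqrt n\|\eta\|\rceil\}$, which is $o(n)$. Sort the $|\eta_i|$ in decreasing order and split them into consecutive groups $t=0,1,\dots$ of size $m$, the last possibly smaller. The entries of group $0$ are at most one, and those of group $t\ge1$ are at most $\|\eta\|/\sqrt{tm}$. By Equation 16 and the triangle inequality,

$$\|\eta\|_S\le\sqrt{n\kappa_n(m)}\,\Big(1+\sum_{1\le t\le n/m}\frac{\|\eta\|}{\sqrt{tm}}\Big)\le3\sqrt{n\kappa_n(m)}=o(\sqrt n).$$

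For consistency, split the vector of ones into at most $\lceil\sqrt n\rceil$ pieces of size at most $\lceil\sqrt n\rceil$. Equation 16 gives

$$\lambda^2\le\operatorname{tr}(\Sigma^2)=\|\mathbf 1\|_S^2\le\lceil\sqrt n\rceil^2\,n\,\kappa_n(\lceil\sqrt n\rceil)=o(n^2).$$

Now $Y=(v+\varepsilon)+D\eta$ and $\mathbb E\|RD\eta\|^2=\|\eta\|_S^2$. By the Cauchy–Schwarz inequality and Equation 15,

$$\mathbb E|Y^\top\Sigma Y-\sigma^2|\le\|Q_0-\sigma^2\|_{L^2}+2\sigma\|\eta\|_S+\|\eta\|_S^2=o(\sigma^2+n).$$

Finally, $\sum_j\Sigma_{ij}^2=(\Sigma^2)_{ii}\le\lambda$, so $\kappa_n(m)\le\lambda m/n$. Bounded $\lambda$ therefore implies Condition 9. In that case $nV_{CMH}\le4\lambda$ and $n\operatorname{Var}[\hat\tau]\le4\lambda+1$ are bounded, so convergence in mean implies convergence in mean square. ∎

### A.6 Proof of Corollary 1

The assumptions imply that $\bar q$ has exact order $n$ and that $\sigma^2/\bar q\to1$. In Equation 10, $W^\top v=o_P(\sqrt n)$ by Condition 3. Equation 15 gives $q_W/\bar q\to1$ in probability.

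Given $W$, the sum $W^\top\varepsilon$ has independent centered terms bounded by one, with total variance $q_W$. By the Berry–Esseen theorem, its standardized conditional distribution function is within $Cq_W^{-1/2}$ of the standard normal one. Hence $(\hat\tau-\tau)/\sqrt{\operatorname{Var}[\hat\tau]}$ is asymptotically standard normal. If $\rho\to0$, the second claim follows from Theorem 2(i) and Slutsky's theorem.

For the first claim, it suffices to show that $Q\ge\bar q-o_P(n)$. Completing the square gives

$$Q\ge\varepsilon^\top M\varepsilon-\frac{(\mu^\top M\varepsilon)^2}{\mu^\top M\mu},$$

with $0/0:=0$. Since $M\preceq(1+2\delta)\Sigma\preceq2\lambda I$, the ratio has conditional mean at most $\lambda/2=o(n)$ given $W$.

The variable $(1+2\delta)\varepsilon^\top\Sigma\varepsilon-\varepsilon^\top M\varepsilon$ is nonnegative. Its mean is at most $2\delta\bar q=o(n)$, because $\mathbb E[\varepsilon^\top M\varepsilon]\ge\bar q$ by Section A.1. Markov's inequality and Equation 15 now give $Q\ge\varepsilon^\top\Sigma\varepsilon-o_P(n)=\bar q-o_P(n)$. ∎

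### A.7 Proof of Proposition 2

Let $\mathbb E_0$ denote expectation under the blocking design. That design can be generated by pairing subjects uniformly at random within blocks and then tossing an independent fair coin in each pair.

Fix a unit vector $y$ and put $X:=y^\top W$. Given the pairing, $X$ is a sum of independent terms $\pm(y_i-y_j)$ whose squares add up to at most $2$. Hence $\mathbb E_0[e^{tX}]\le e^{t^2}$ for all real $t$. With $Z$ an independent standard normal variable,

$$\mathbb E_0\big[e^{X^2/8}\big]=\mathbb E_0\big[e^{ZX/2}\big]\le\mathbb E\big[e^{Z^2/4}\big]=\sqrt2 .$$

The Donsker–Varadhan inequality states that $\mathbb E[f]\le\mathcal K+\log\mathbb E_0[e^f]$ for bounded $f$. Taking $f=X^2/8$ gives $y^\top\Sigma y\le8\mathcal K+4\log2\le8\mathcal K+3$. ∎
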